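# Sharp-order limits for the boundary stabilization of a damped Euler-Bernoulli beam under a known time-varying state-delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, when a time-varying state-delay can make the beam $y_{tt}+y_{xxxx}-2\alpha y_{txx}=\beta_0y+\gamma y(t-h(t),\cdot)$ impossible to stabilize by end torques, even though the delay is known in advance. Fix $\alpha>1$, and let $\beta_0\ge0$, $\gamma>0$, $\beta=\beta_0+\gamma$. First, if $\gamma\log\beta\ge C\beta$, we construct a smooth, periodic, fast-varying delay for which a linear functional of the state doubles over each period, whatever the two torques. Second, if $\gamma\log\beta\le c\beta$, one torque with a finite preview of the delay achieves exponential input-to-state stability for continuous delays of any bounded amplitude. Finally, for a fixed ratio $\gamma/\beta$ and large $\beta$, the largest amplitude up to which all known delays can be handled is of exact order $\beta^{-1/2}$.

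## I. Introduction

In the reaction-diffusion models studied so far, a delay in the reaction term is no obstacle to boundary stabilization. Constant delays were treated by backstepping in [2], and time-varying delays of any bounded amplitude by spectral reduction in [3]. More recently, it was shown in [4] that a term $\kappa y(t-\tau)$ has no effect on the rapid stabilizability of systems governed by immediately compact semigroups.

For beams with a delayed term, the available results are sufficient conditions [1], [5]. Lhachemi and Shorten [1] considered a damped Euler-Bernoulli beam with end torques and a continuous time-varying state-delay. They obtained an input-to-state stability (ISS) type estimate when the delay amplitude $h_M$ satisfies an LMI, which is feasible for small $h_M$. In view of [3], one may ask whether this restriction is due to the design or to the beam.

Known limitations do not settle the question. The delay margins of [6], [7] concern linear time-invariant controllers facing an uncertain delay in the loop. The loss of null controllability found in [8] for exceptional damping coefficients concerns a stable beam. Moreover, the beam of [1] is stabilizable for every constant delay (Remark III.4).

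We show that a time-varying delay can create an unstable mode which neither torque affects. This obstruction applies to all controllers, including nonlinear ones that know the whole future of the delay. It appears when the delayed coefficient $\gamma$ reaches the order $\beta/\log\beta$, where $\beta$ is the sum of the delayed and undelayed coefficients, and it does not appear below that order. When $\gamma$ is a fixed fraction of a large $\beta$, the critical amplitude is of order $\beta^{-1/2}$. We know of no earlier example or threshold of this kind. The delays that we construct belong to the class of [1], but $t-h(t)$ is not monotone. Our matching controllers use a preview of the delay.

The construction proceeds by ruling out an invariant seminorm, in the spirit of the necessity of constant scalings for time-varying uncertainty [9]. The logarithm in the converse comes from a version, for arbitrary norms, of an inequality of Kahan [10], which is akin to the weighted Markov inequality of [11]. Short delays are handled through the classical idea that a small delay leaves few dominant solutions [12].

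Section II describes the model and Section III states the results. The destabilizing delay is built in Section IV. Stabilization is proved for a truncated model in Section V and for the full beam in Section VI. Sections VII and VIII contain examples and concluding remarks.

## II. Problem setting and modal form

### A. Notations

For $x,w\in\mathbb C^N$ we write $x\cdot w=\sum x_nw_n$, without conjugation, and $\mathbf 1=(1,\dots,1)$. The Euclidean and $\ell^1$ norms are $|x|$ and $|x|_1$. We write $\partial=d/dt$. The symbol $\mathcal C_0$ denotes the continuous functions on $\mathbb R$ that vanish at infinity, and $\mathcal C_0^k$ those whose first $k$ derivatives also belong to $\mathcal C_0$. The constants $c,C>0$ may change from line to line, and $a\asymp b$ means $ca\le b\le Ca$.

### B. Problem setting and control objective

Let $\alpha>1$, $\beta_0\ge0$, $\gamma>0$ and $\beta=\beta_0+\gamma$. The model of [1] is
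$$
\begin{aligned}
&y_{tt}+y_{xxxx}-2\alpha y_{txx}=\beta_0y+\gamma y(t-h(t),x)+d_d,\qquad x\in(0,1),\\
&y(t,0)=y(t,1)=0,\qquad y_{xx}(t,0)=u_1+d_{b,1},\qquad y_{xx}(t,1)=u_2+d_{b,2}.
\end{aligned}\tag{1}
$$
The state $X=(y,y_t)$ lies in $\mathcal H=(H^2\cap H^1_0)\times L^2$, with $\|X\|^2=\|y_{xx}\|_{L^2}^2+\|y_t\|_{L^2}^2$. The initial history is $\Phi\in\mathcal C^0([-h_M,0];\mathcal H)$. We take $u,d_b$ of class $\mathcal C^1$ and $d_d\in\mathcal C^0(\mathbb R_+;L^2)$, and use the mild solutions of [1].

Let $\mathcal D(h_M)$ be the set of continuous delays with $0<\inf h\le\sup h\le h_M$.

**Definition II.1.** The *critical amplitude* $h^\star$ is the supremum of all $h_M$ with the following property: for every $h\in\mathcal D(h_M)$ and every $\Phi$, some torques $u_1,u_2$ keep the undisturbed solution bounded.

No design can stabilize (1) for all delays in $\mathcal D(h_M)$ if $h_M>h^\star$. Our objective is to estimate $h^\star$.

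### C. Modal form

Set $\mu_n=n^2\pi^2$ and $y_n=-\frac1{n\pi}\int_0^1y\sin(n\pi x)\,dx$, and define $d_n$ from $d_d$ in the same way. Then
$$\|X\|^2=2\sum_{n\ge1}\mu_n(\mu_n^2y_n^2+\dot y_n^2).\tag{2}$$
We introduce the polynomial $p$ and its normalized version $q$:
$$p(s,\mu)=s^2+2\alpha s\mu+\mu^2-\beta_0,\qquad q(s,\mu)=s^2+2\alpha s\mu+\mu^2-1 .$$
Projecting (1) gives
$$p(\partial,\mu_n)y_n=\gamma y_n(t-h(t))+(u_1+d_{b,1})-(-1)^n(u_2+d_{b,2})+d_n.\tag{3}$$
In particular, all odd modes receive the same boundary input.

## III. Control strategy and main results

Let $N_0=\lfloor\beta^{1/4}/\pi\rfloor$, so that $\mu_n^2\le\beta$ exactly when $n\le N_0$. A *linear feedback with preview $T$* has $u_2=0$ and computes $u_1$ on each interval $[jT,(j+1)T]$ as a linear function of the history of the first $N_0$ modes at time $jT$. This linear function depends only on the restriction of $h$ to that interval.

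**Theorem III.1.** *Let $\alpha>1$. There are a constant $C_\alpha>0$ and, for each $\theta\in(0,1]$, a constant $H=H(\alpha,\theta)$ with the following property. Assume that*
$$\gamma\ge\theta\beta,\qquad\theta\log\beta\ge C_\alpha,\tag{4}$$
*and let $h_M=H/\sqrt\beta$. Then there exist a $\mathcal C^\infty$ delay $h\in\mathcal D(h_M)$ of period $T\le h_M$ and a nonzero continuous linear functional $Z$ on $\mathcal C^0([-h_M,0];\mathcal H)$ such that, for $d_d=0$, every $\Phi$ and all torques,*
$$Z\big(X(jT+\cdot)\big)=2^jZ(\Phi),\qquad j=0,1,2,\dots\tag{5}$$

Thus every initial history outside a closed hyperplane leads to exponential growth.

**Theorem III.2.** *Let $\alpha>1$. There is $c_\alpha>0$ with the following property. Let $h_M>0$, and assume that*
$$\text{(a)}\quad\gamma\log\beta\le c_\alpha\beta\qquad\text{or}\qquad\text{(b)}\quad\gamma h_M\le\sqrt\beta .$$
*Then there are $T,\kappa,C_0>0$ and a linear feedback with preview $T$ such that, for all $h\in\mathcal D(h_M)$, all $\Phi,d_d,d_b$ and all $t\ge0$,*
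$$\|X(t)\|+|u_1(t)|\le C_0e^{-\kappa t}\|\Phi\|_\infty+C_0\sup_{0\le\tau\le t}e^{-\kappa(t-\tau)}\big(\|d_d(\tau)\|+|d_b(\tau)|\big).\tag{6}$$

The two theorems combine as follows, with $\theta=\gamma/\beta$ in the first assertion.

**Corollary III.3.** *We have $h^\star=\infty$ if $\gamma\log\beta\le c_\alpha\beta$, and $h^\star<\infty$ if $\gamma\log\beta\ge C_\alpha\beta$. Under (4),*
$$\frac1{\sqrt\beta}\le\frac{\sqrt\beta}\gamma\le h^\star\le\frac{H(\alpha,\theta)}{\sqrt\beta}.$$

**Remark III.4.** Time variation is essential in Theorem III.1. For constant $h$, two of the characteristic functions $p(s,\mu_n)-\gamma e^{-sh}$ can vanish together only if $2\alpha s+\mu_n+\mu_m=0$, which forces $s<0$. The first $N_0$ modes therefore satisfy the Hautus rank condition in $\operatorname{Re}s\ge0$ with one torque, and this implies their stabilizability [13]. The other modes are covered by Lemma VI.1.

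**Remark III.5.** The delay in Theorem III.1 satisfies $\dot h>1$ at some times. So does the delay $0.12+0.1\sin(6\pi t)$ simulated in [1]. The constant $H$ comes from a compactness argument and is not explicit.

## IV. Construction of an uncontrollable unstable mode

In this section, $c$ and $C$ depend only on $\alpha$. Let $V=\{x\in\mathbb R^N:\mathbf 1\cdot x=0\}$, with complexification $V_{\mathbb C}$. Given a real diagonal matrix $A$, a function $v\in\mathcal C_c^\infty(\mathbb R;V)$ is called an *admissible pulse* if
$$\mathbf 1\cdot A^2v=2\alpha\,\mathbf 1\cdot A\dot v.\tag{7}$$
This condition says that $p(-\partial,A)v$, or equivalently $q(-\partial,A)v$, also takes values in $V$.

Testing the odd modes of (3) against such a pulse removes the torques. We look for a pulse with a small residual $p(-\partial,A)v$, and then choose the delay so that it transports the pulse onto this residual.

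### A. Preliminary lemmas

Let $\Sigma=\{|\operatorname{Re}\zeta|<2\}$. The following standard estimate is proved in Appendix A.

**Lemma IV.1.** *If $F\in H^\infty(\Sigma)$ vanishes at $N$ distinct points of $[-1,1]$, then $|F(i\omega)|\le\exp(-\frac14Ne^{-|\omega|})\|F\|_\infty$ for all real $\omega$.*

The next lemma is where the quadratic dependence of $q$ on $\mu$ is used.

**Lemma IV.2.** *There is $C_1=C_1(\alpha)$ with the following property. Let $0<\varepsilon\le1$, let $M\ge C_1/\varepsilon$ and $N\ge e^{2M}$ be integers, and let $A=\operatorname{diag}(a_1,\dots,a_N)$ have distinct entries in $[1,1+1/M]$. For every nonzero seminorm $\|\cdot\|_*$ on $V_{\mathbb C}$, there are $s\in i\mathbb R$ and $x\in V_{\mathbb C}$ such that*
$$q(s,A)x\in V_{\mathbb C},\qquad\|q(s,A)x\|_*<\varepsilon\|x\|_* .$$

**Proof.** Suppose that no such pair exists for some seminorm. We show that this seminorm is zero. Let
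$$E=\{w\in\mathbb C^N:\ |x\cdot w|\le\|x\|_*\text{ for all }x\in V_{\mathbb C}\}.$$
This set is invariant under addition of multiples of $\mathbf 1$ and is bounded modulo them. Also, $\|x\|_*=\sup_{w\in E}|x\cdot w|$.

*Step 1: duality.* Let $w\in E$, $s\in i\mathbb R$ and $Q=q(s,A)$. On $QV_{\mathbb C}\cap V_{\mathbb C}$, the functional $Qx\mapsto x\cdot w$ is well defined and dominated by $\varepsilon^{-1}\|\cdot\|_*$. By the Hahn-Banach theorem it is represented by $\varepsilon^{-1}\tilde w$ for some $\tilde w\in E$. Hence $\varepsilon^{-1}Q\tilde w-w$ annihilates every $x$ with $x\cdot\mathbf 1=x\cdot Q\mathbf 1=0$. There are therefore $b,u\in\mathbb C$ with
$$q(s,A)(b\mathbf 1+\varepsilon^{-1}\tilde w)=w+u\mathbf 1.\tag{8}$$

*Step 2: interpolation.* We parametrize the conic $q=0$ by
$$S(\zeta)=\frac{\sinh(\pi\zeta/M)}{\sqrt{\alpha^2-1}},\qquad\mu(\zeta)=\cosh(\pi\zeta/M)-\alpha S(\zeta).$$
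On $\Sigma$ we have $q(S,\mu)=0$, $|\mu|\le C$ and $|\mu'|\le C/M$. Since $\mu(0)=1$ and $\mu(-1)\ge1+1/M$, there are distinct $\zeta_n\in[-1,0]$ with $\mu(\zeta_n)=a_n$.

Say that $W\in H^\infty(\Sigma)$ *represents* $w$ if $W(0)=0$ and $W(\zeta_n)-w_n$ is independent of $n$. Let $\Pi$ be the least number such that every $w\in E$ has a representative of norm at most $\Pi$. It is finite by interpolation with polynomials in $e^\zeta$, and it is attained by Montel's theorem. Let $\mathcal W$ be the set of all representatives of norm at most $\Pi$ of elements of $E$.

Take $W\in\mathcal W$ and $s\in S(i\mathbb R)$, a bounded subset of $i\mathbb R$. Applying (8) to $w=(W(\zeta_n))_n$ gives $\tilde W\in\mathcal W$ and $b,u\in\mathbb C$ such that
$$F(\zeta)=q(s,\mu(\zeta))\big(b+\varepsilon^{-1}\tilde W(\zeta)\big)-W(\zeta)-u\tag{9}$$
vanishes at every $\zeta_n$. Since $\exp(-e^M/4)\le M^{-2}$, Lemma IV.1 gives
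$$|F(\zeta)|\le CM^{-2}\big(|b|+|u|+\Pi/\varepsilon\big),\qquad\zeta\in\{0,\ iM/2,\ iM\}.$$

The number $\mu_*=\mu(iM/2)$ is purely imaginary. Hence
$$|q(s,\mu_*)-q(s,1)|=|\mu_*-1|\,|\mu_*+1+2\alpha s|\ge1.$$
Comparing $F(0)$ with $F(iM/2)$ now gives $|b|+|u|\le C\Pi/\varepsilon$, provided that $C_1$ is large. Consequently,
$$|F(0)|+|F(iM)|\le C\Pi/(M^2\varepsilon).\tag{10}$$

*Step 3: the inputs are small.* We have $\mu(iM)=-1$ and $q(0,\pm1)=0$. For $s=0$, estimate (10) thus gives $|W(iM)|\le C\Pi/(M^2\varepsilon)$. This holds for every element of $\mathcal W$, so it also holds for $\tilde W$. For general $s$ we obtain
$$F(0)=s(s+2\alpha)b-u,\qquad F(iM)=s(s-2\alpha)b-u+O\big(\Pi/(M\varepsilon)^2\big).$$
Together with (10), this yields
$$|sb|+|u|\le C\Pi/(M\varepsilon)^2.\tag{11}$$

*Step 4: a smaller representative.* For $j\in\mathbb Z$, let $\xi_j=i(j+\frac12)$ and $s_j=S(\xi_j)$. Then
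$$|s_j|\ge c/M,\qquad|q(s_j,\mu(\zeta))|\le C|\zeta-\xi_j|/M\quad(\zeta\in\Sigma).$$
The entire functions $\chi_j(\zeta)=\pi^{-1/2}\int_j^{j+1}e^{(\zeta-it)^2}dt$ satisfy, on $\Sigma$,
$$\sum_j\chi_j=1,\qquad\sum_j|\chi_j(\zeta)|\,(1+|\zeta-\xi_j|)\le C.$$
Given $W\in\mathcal W$, take $\tilde W_j,b_j,u_j$ from (9) with $s=s_j$, and set
$$W^\sharp=\sum_j\chi_j\Big[q(s_j,\mu)\big(b_j+\varepsilon^{-1}\tilde W_j\big)-u_j\Big].$$
Each bracket agrees with $W$ at the points $\zeta_n$, so $W^\sharp$ does too. By (11),
$$\|W^\sharp\|_\infty\le C\Pi\big[(M\varepsilon)^{-1}+(M\varepsilon)^{-2}\big]\le\Pi/4$$
for $C_1$ large. Thus $W^\sharp-W^\sharp(0)$ represents the same vectors as $W$ and has norm at most $\Pi/2$. It follows that $\Pi=0$. Hence $E=\mathbb C\mathbf 1$ and the seminorm is zero. $\square$

**Lemma IV.3.** *Under the assumptions of Lemma IV.2, there is an admissible pulse $v$ such that, for every nonzero seminorm on $V$,*
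$$\int\|q(-\partial,A)v\|_*\,dt<\varepsilon\int\|v\|_*\,dt.\tag{12}$$

**Proof.** First fix a nonzero seminorm on $V$. The average of $\|\operatorname{Re}(e^{i\phi}x)\|_*$ over $\phi\in[0,2\pi]$ is a nonzero seminorm on $V_{\mathbb C}$. Let $s,x$ be given by Lemma IV.2 for it. Since $N\ge3$, there is $e\in V$ with $\mathbf 1\cdot Ae=0$ and $\mathbf 1\cdot A^2e=1$. For a nonzero real $\varphi\in\mathcal C_c^\infty$, the function
$$v_L(t)=e^{-st}\Big[\varphi(t/L)\,x+\frac{2\alpha}L\varphi'(t/L)\,(\mathbf 1\cdot Ax)\,e\Big]$$
satisfies (7), because $\mathbf 1\cdot A^2x=-2\alpha s\,\mathbf 1\cdot Ax$.

In the averaged seminorm, the two integrals in (12) equal $L\|\varphi\|_{L^1}\|q(s,A)x\|_*$ and $L\|\varphi\|_{L^1}\|x\|_*$, up to terms that stay bounded as $L\to\infty$. So, for large $L$ and some $\phi$, the pulse $\operatorname{Re}(e^{i\phi}v_L)$ satisfies (12) for the fixed seminorm.

Now let $\mathcal S$ be the set of seminorms whose values on a fixed basis of $V$ sum to one. It is convex, and compact for locally uniform convergence. For each pulse $v$, the right side of (12) minus the left side is a continuous affine function $J_v$ on $\mathcal S$. By compactness, there are pulses $v^1,\dots,v^k$ with $\max_iJ_{v^i}>0$ on $\mathcal S$.

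The image of $\mathcal S$ under $(J_{v^i})_i$ is compact, convex and disjoint from $(-\infty,0]^k$. Separation gives $c_i\ge0$ with $\sum c_iJ_{v^i}>0$ on $\mathcal S$. We take for $v$ the sum of translates of the $c_iv^i$ with disjoint supports. $\square$

### B. Application to the beam

**Lemma IV.4.** *Let $A=\operatorname{diag}(\mu_n)$, where $n$ runs over $N\ge3$ distinct odd integers. Let $v$ be an admissible pulse supported in $(0,L)$, and let $g=p(-\partial,A)v$. Assume that, for every nonzero seminorm on $V$,*
$$\int\|g\|_*\,dt<\frac\gamma{10}\int\|v\|_*\,dt.\tag{13}$$
*Then there is a $\mathcal C^\infty$ delay of period $T=4L$, with $L\le h\le7L$, for which (5) holds with a nonzero $Z$, for any $h_M\ge7L$.*

**Proof.** Applying (13) to the seminorms $|\ell\cdot x|$ shows that the values of $v$ span $V$. Hence $\Gamma=\int vv^\top dt$ is invertible on $V$.

*Step 1: a kernel.* Consider the convex subset of $L^1((0,L);V)$ formed by the functions $\int k_0(\cdot,\tau)v(\tau)\,d\tau$, where $k_0\in\mathcal C_c^\infty((0,L)^2)$ and $\sup_\tau\int|k_0(t,\tau)|\,dt\le\gamma/10$.

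For $\varphi\in L^\infty((0,L);V)$, put $\|x\|_\varphi=\operatorname{ess\,sup}_t|\varphi(t)\cdot x|$. A partition of unity in $\tau$ shows that the support function of this set at $\varphi$ is $\frac\gamma{10}\int\|v\|_\varphi$. By (13), this is at least $\int\varphi\cdot g$. So $g$ lies in the closure of the set.

A remaining error $e(t)$, smooth and small in $L^1$, is produced exactly by the kernel $e(t)\cdot\Gamma^{-1}v(\tau)$. We thus obtain $k_0\in\mathcal C_c^\infty((0,L)^2)$ with
$$g(t)=\int k_0(t,\tau)v(\tau)\,d\tau,\qquad\sup_\tau\int|k_0(t,\tau)|\,dt\le\gamma/5.$$

Set $\tilde v=v-v(\cdot-L)$ and $\tilde g=g-g(\cdot-L)$. On $[0,2L]\times[0,L]$ define
$$k(t,\tau)=\tfrac2\gamma\big[k_0(t,\tau)-k_0(t-L,\tau)\big],\qquad K(t,\tau)=\int_0^tk(t',\tau)\,dt',$$
$$\xi(t,\tau)=\tfrac1{20}+\int_0^t\sqrt{k(t',\tau)^2+(20L)^{-2}}\,dt'.$$
Since $\int|k|\,dt\le4/5$, we have $0<\xi<1$. Also, $\partial_t\xi>|k|$, and $K$ vanishes for $t$ near $0$ and $2L$. The function $G(t)=\int K(t,\tau)v(\tau)\,d\tau$ satisfies $\dot G=2\tilde g/\gamma$.

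*Step 2: exact realization by changes of time.* For a large integer $m$, let $d=L/m$ and $\tau_j=jd$, $0\le j<m$. For $a\in V$ with $|a|\le1$, put
$$\psi_j^-(t)=\tau_j+d\,\xi(t,\tau_j),\qquad\psi_j^+(t,a)=\psi_j^-(t)+d\,\big[K(t,\tau_j)+a\cdot v(\tau_j)\big],$$
$$G_m(t,a)=\sum_j\int_{\psi_j^-(t)}^{\psi_j^+(t,a)}v(\tau)\,d\tau .$$
Since $\psi_j^\pm=\tau_j+O(d)$, the function $G_m$ and its first derivatives are Riemann sums up to $O(d)$. Hence $G_m(t,a)\to G(t)+\Gamma a$ in $\mathcal C^1$.

For large $m$, the map $a\mapsto a-\Gamma^{-1}(G_m(t,a)-G(t))$ is therefore a contraction of the unit ball of $V$. Its fixed point $a_m(t)$ solves $G_m(t,a_m(t))=G(t)$. By the implicit function theorem, $a_m$ is smooth and tends to zero in $\mathcal C^1$. By uniqueness, it vanishes near $0$ and $2L$.

Fix $m$ large and write $\psi_j^+(t)=\psi_j^+(t,a_m(t))$. The maps $\psi_j^\pm$ have positive derivatives and agree near both endpoints. So they are diffeomorphisms of $[0,2L]$ onto the same compact interval $I_j\subset(\tau_j,\tau_j+d)$.

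Choose a smooth $\Psi^-:[0,L]\to[-L,3L]$ equal to $(\psi_j^-)^{-1}$ on each $I_j$. Let $\Psi^+$ equal $(\psi_j^+)^{-1}$ on each $I_j$ and $\Psi^-$ elsewhere. Then $\Psi^+$ is smooth too. For every continuous $Y$, changing variables on each $I_j$ gives
$$\int_0^Lv(\tau)\cdot\big[Y(\Psi^+(\tau))-Y(\Psi^-(\tau))\big]d\tau=\int_0^{2L}\dot G\cdot Y\,dt=\frac2\gamma\int_0^{2L}\tilde g\cdot Y\,dt.\tag{14}$$

*Step 3: the delay.* For $\tau\in\operatorname{supp}v$, set
$$h(\tau)=\tau+T-\Psi^+(\tau),\qquad h(\tau+L)=\tau+L+T-\Psi^-(\tau).$$
Both formulas take values in $[L,7L]$ for all $\tau\in[0,L]$. Using a cutoff, we join them to the constant $4L$ and obtain a smooth $T$-periodic delay with the same bounds.

Let $Y$ be the vector of the selected modes, and let
$$Z_j=\int_0^{2L}\tilde g(t)\cdot Y(jT-T+t)\,dt.$$
This is a fixed continuous functional $Z$ of $X(jT+\cdot)$. It is nonzero, because the nonzero compactly supported function $\tilde v$ cannot solve $p(-\partial,A)\tilde v=0$. We integrate by parts, and then use (3), the identity $\mathbf 1\cdot\tilde v=0$ and (14):
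$$Z_{j+1}=\int\tilde v(t)\cdot\big(p(\partial,A)Y\big)(jT+t)\,dt=\gamma\int\tilde v(t)\cdot Y(jT+t-h(t))\,dt=2Z_j.\qquad\square$$

**Proof of Theorem III.1.** Let $\varepsilon=\theta/20$, $M=\lceil C_1/\varepsilon\rceil$, $N=\lceil e^{2M}\rceil$ and $n_0=6MN+1$. The numbers $a_k=(1+2k/n_0)^2$, $1\le k\le N$, lie in $[1,1+1/M]$. Lemma IV.3 gives a pulse $v^0$ supported in an interval $(0,L_0)$, with $L_0$ depending only on $\alpha$ and $\theta$.

The fourth roots of the points of $[\beta_0+\gamma/40,\ \beta_0+\gamma/20]$ fill an interval of length at least $\theta\beta^{1/4}/160$. Since $n_0\le e^{C/\theta}$, condition (4) makes this length exceed $2\pi n_0$ when $C_\alpha$ is large. So there is an odd $m$ for which $\rho=(\pi mn_0)^2$ satisfies
$$\beta_0+\gamma/40\le\rho^2\le\beta_0+\gamma/20.$$

The odd indices $n=m(n_0+2k)$ have $\mu_n=\rho a_k$. With $A^0=\operatorname{diag}(a_k)$, the pulse $v(t)=v^0(\rho t)$ is admissible for $A=\rho A^0$, and
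$$p(-\partial,A)v=\rho^2\big(q(-\partial,A^0)v^0\big)(\rho t)+(\rho^2-\beta_0)v.$$
As $\varepsilon\rho^2\le\varepsilon\beta\le\gamma/20$, inequality (12) implies (13). Lemma IV.4 applies with $L=L_0/\rho$. Since $\rho^2\ge\theta\beta/40$, we may take $H=7L_0\sqrt{40/\theta}$. $\square$

## V. Stabilization of the finite-dimensional truncated model

Assume $N_0\ge1$. With $Y=(y_1,\dots,y_{N_0})$, $A=\operatorname{diag}(\mu_1,\dots,\mu_{N_0})$ and $u=u_1$, the undisturbed truncated model is
$$\mathcal LY:=p(\partial,A)Y-\gamma Y(t-h(t))=u\mathbf 1.\tag{15}$$
We measure its state by $\|Y\|_{[t]}=\max_{[t-h_M,t]}|Y|+|\dot Y(t)|$. From now on, unless stated otherwise, constants may depend on $\alpha,\beta_0,\gamma,h_M$, but not on $h$ or on the data. We prove the following property under each assumption of Theorem III.2.

**(P)** *For every $\eta>0$ there are $T>h_M$ and $C$ such that, for every $h\in\mathcal D(h_M)$ and all initial data, some $u\in L^\infty(0,T)$ with $\|u\|_\infty\le C\|Y\|_{[0]}$ gives $|Y|+|\dot Y|\le\eta\|Y\|_{[0]}$ on $[T-h_M,T]$.*

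### A. Weak delayed term

The following version of Kahan's inequality is proved in Appendix B.

**Lemma V.1.** *Let $\Lambda$ be a real diagonal $N\times N$ matrix with distinct entries. If $\|e^{t\Lambda}\|\le e^{\varepsilon|t|}$ for all real $t$, in the operator norm induced by some norm on $\mathbb C^N$, then $\|\Lambda\|\le C_2\varepsilon\log(2N)$, where $C_2$ is absolute.*

Assume (a) with $c_\alpha\le1/4$. Since $\beta\ge\pi^4$, we have $\beta_0\ge\beta/2$, and $\varepsilon=\gamma/\beta_0$ satisfies
$$\varepsilon\le c_\alpha,\qquad\varepsilon\log(2N_0)\le2c_\alpha.\tag{16}$$
In this subsection we rescale time by $\sqrt{\beta_0}$. Then $\mathcal LY=q(\partial,A)Y-\varepsilon Y(t-h(t))$, where $A$ now has the entries $a_n=\mu_n/\sqrt{\beta_0}$.

We extend $h$ to negative times by $h(0)$. For $\sigma\ge0$,
$$\mathcal L_\sigma:=e^{-\sigma t}\mathcal Le^{\sigma t}=q(\partial+\sigma,A)-\Delta,$$
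where $\Delta$ applies to each component the same operator on $\mathcal C_0$, of norm at most $\varepsilon$.

**Lemma V.2.** *If $c_\alpha$ is small enough, then for all $\sigma\ge0$ and $f\in\mathcal C_0$ there are $Y\in\mathcal C_0^2$ and $u\in\mathcal C_0$ with*
$$\mathcal L_\sigma Y=f+u\mathbf 1,\qquad\|Y\|_\infty+\|u\|_\infty\le C\|f\|_\infty,$$
*where $C$ is independent of $\sigma$.*

**Proof.** We work with complex scalars and take real parts at the end. A closed densely defined operator $\mathcal T$ whose adjoint satisfies $\|v\|\le C\|\mathcal T^*v\|$ is onto, with preimages of norm at most $2C\|f\|$ (see [14, Sec. 2.7]). We apply this to $(Y,u)\mapsto\mathcal L_\sigma Y-u\mathbf 1$.

Let $v$ be a finite vector measure in the domain of the adjoint, and let $\|\cdot\|_1$ denote total variation. Put $g=q(-\partial+\sigma,A)v$ and $F=\max_n\|g_n-\Delta^*v_n\|_1$. Then
$$\|\ell\cdot g\|_1\le\varepsilon\|\ell\cdot v\|_1+F|\ell|_1\quad\text{for all }\ell.\tag{17}$$
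We must show that $\|v_n\|_1\le C(F+\|\mathbf 1\cdot v\|_1)$ for all $n$.

The roots of $q(\cdot,a)$ are $\lambda_\pm(a)=-\alpha a\pm\sqrt{(\alpha^2-1)a^2+1}$. For $a>0$ we have $\lambda_-<-1$ and $\lambda_+<1$, and $\lambda_+$ is strictly decreasing. After reversing time,
$$(\partial+R)(\partial-\Lambda)v=g,\qquad\Lambda_n=\lambda_+(a_n)-\sigma,\qquad R_n=\sigma-\lambda_-(a_n)\ge1,$$
with $\Lambda$ and $R$ diagonal.

If $|\Lambda_n|\ge2\varepsilon$, inverting both factors gives $2\varepsilon\|v_n\|_1\le\|g_n\|_1$, and hence $\|v_n\|_1\le F/\varepsilon$. We discard these components, which changes $\mathbf 1\cdot v$ by at most $CF$.

If any components remain, then $\sigma\le2$, and $|\lambda_+(a_n)|<1$ for each of them. Thus $a_n$ is the unique positive root of $q(\lambda_+(a_n),\cdot)$. It follows that $R=\mathcal R(\Lambda)$, where
$$\mathcal R(x)=2\sigma+x+2\alpha\Big[\sqrt{(\alpha^2-1)(\sigma+x)^2+1}-\alpha(\sigma+x)\Big].$$
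This function is holomorphic and bounded on a disc around $0$, uniformly in $\sigma\in[0,2]$. So there is $r_0=r_0(\alpha)>0$ such that, in any operator norm, $\|\Lambda\|\le r_0$ implies $\|R-\mathcal R(0)I\|\le1/4$. In that case $\mathcal R(0)\ge3/4$ and $\|e^{-tR}\|\le e^{-t/2}$ for $t\ge0$.

For $\delta>F/\varepsilon$, define the norm
$$\|\ell\|_\delta=\|\ell\cdot v\|_1+\delta|\ell|_1,$$
and let $m(\delta)$ be the corresponding operator norm of $\Lambda$. By (17), $\|\ell\cdot g\|_1\le\varepsilon\|\ell\|_\delta$.

Suppose that $m(\delta)\le r_0$. Then
$$k:=(\partial-\Lambda)v=\int_0^\infty e^{-\tau R}g(\cdot-\tau)\,d\tau$$
satisfies $\|\ell\cdot k\|_1\le2\varepsilon\|\ell\|_\delta$. Moreover,
$$e^{t\Lambda}v=v(\cdot+t)-\int_0^te^{\tau\Lambda}k(\cdot+t-\tau)\,d\tau .$$
Translation invariance of $\|\cdot\|_1$ and the bound $|\Lambda_n|<2\varepsilon$ give
$$\|e^{t\Lambda}\ell\|_\delta\le\|\ell\|_\delta+4\varepsilon\Big|\int_0^t\|e^{\tau\Lambda}\ell\|_\delta\,d\tau\Big|.$$
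By Grönwall's inequality, Lemma V.1 and (16), we get $m(\delta)\le8C_2c_\alpha\le r_0/2$ for $c_\alpha$ small.

Now $m$ is continuous and tends to $\max|\Lambda_n|\le2c_\alpha<r_0$ as $\delta\to\infty$. Hence $m(\delta)\le r_0/2$ for every $\delta>F/\varepsilon$. The $n$-th coordinate vector is
$$e_n=\prod_{j\ne n}\frac{\Lambda-\Lambda_j}{\Lambda_n-\Lambda_j}\,\mathbf 1,$$
and the denominators do not depend on $\sigma$. Therefore $\|v_n\|_1\le\|e_n\|_\delta\le C\|\mathbf 1\|_\delta$. Letting $\delta\downarrow F/\varepsilon$ gives the required bound. $\square$

**Lemma V.3.** *Assumption (a) implies (P).*

**Proof.** Call $\sigma\in\mathbb R$ *attainable* if there is $C$ such that, for all delays and data, some continuous control gives $|Y|+|\dot Y|+|u|\le Ce^{\sigma t}\|Y\|_{[0]}$ for $t\ge0$. Some $\sigma_1>0$ is attainable with $u=0$. It suffices to attain a negative rate.

For $\sigma\in[0,\sigma_1]$ and $t_1>0$, let $w(t)=e^{\sigma t}/\cosh(\nu(t-t_1))$. The operator $w^{-1}\mathcal Lw-\mathcal L_\sigma:\mathcal C_0^1\to\mathcal C_0$ has norm $O(\nu)$, uniformly in $\sigma$, $t_1$ and $h$. For these $\sigma$, the equation in Lemma V.2 also bounds $\dot Y$ and $\ddot Y$. By successive approximation, we can thus fix $\nu>0$ such that Lemma V.2 holds for $w^{-1}\mathcal Lw$, with a uniform bound that includes $\dot Y$.

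Suppose that $\sigma\in[0,\sigma_1]$ is attainable, and let $(Y,u)$ be a corresponding trajectory with $\|Y\|_{[0]}=1$. Let $\chi$ be a translate of a fixed smooth cutoff, equal to $1$ before $t_1$ and to $0$ after $t_1+1$. The function $f=\mathcal L(\chi Y)-\chi u\mathbf 1$, extended by zero to $t<0$, is supported in $[t_1,t_1+1+h_M]$ and satisfies $|f|\le Cw$. So we can solve
$$\mathcal L\hat Y=f+\hat u\mathbf 1\ \text{ on }\mathbb R,\qquad|\hat Y|+|\partial\hat Y|+|\hat u|\le Cw,$$
with $C$ independent of $t_1$.

Since $w\le2e^{-\nu t_1}$ on $t\le0$, we can fix $t_1$ such that $\|\hat Y\|_{[0]}\le1/2$. The pair $(\chi Y-\hat Y,\ \chi u-\hat u)$ solves (15) and is $O(e^{(\sigma-\nu)t})$. Its initial data differ from the prescribed ones by at most $1/2$. Repeating the construction on this difference and summing the geometric series shows that $\sigma-\nu$ is attainable. Finitely many such steps reach a negative rate. $\square$

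### B. Short delays

**Lemma V.4.** *Assumption (b) implies (P).*

**Proof.** We steer every $y_n(T)$ to zero, and then show that this forces decay before time $T$. All constants below are independent of $T$.

*Step 1: positive solutions.* Let $r=\alpha+\sqrt{\alpha^2-1}$ and $z=\dot y_n+\mu_ny_n/r$. Mode $n$ becomes
$$\dot y=-\frac{\mu_n}ry+z,\qquad\dot z=-r\mu_nz+\beta_0y+\gamma y(t-h(t))+u.\tag{18}$$
This system is cooperative, so it obeys the comparison principle. Let $(\bar y_n,\bar z_n)$ be its positive solution with $u=0$, $\bar y_n=1$ on $[-h_M,0]$ and $\bar z_n(0)=1$.

From $\partial\bar y_n\ge-C\bar y_n$ we get $\bar y_n(t-h(t))\le C\bar y_n(t)$. So $b=\bar y_n+\bar z_n$ satisfies $|\dot b|\le Cb$. The inequality $\partial\bar y_n\ge-C\bar y_n+b$ then gives $\bar y_n\ge cb$. In turn, $\partial\bar z_n\ge-C\bar z_n+cb$ gives $\bar z_n\ge cb$. Thus
$$\bar z_n(t)\asymp\bar y_n(t)\asymp\bar y_n(t')\qquad\text{for }|t-t'|\le h_M+1.\tag{19}$$

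Let $n<m\le N_0$. By (19), for a small $\omega>0$ we have $\omega\le(\mu_m-\mu_n)/r$ and
$$\big(r(\mu_m-\mu_n)-\omega\big)\bar z_n(t)\ge\gamma(e^{\omega h_M}-1)\,\bar y_n(t-h(t)).$$
Hence $e^{-\omega t}(\bar y_n,\bar z_n)$ is a supersolution for mode $m$. Comparison from time $\tau$ gives
$$\frac{\bar y_m(t)}{\bar y_m(\tau)}\le Ce^{-\omega(t-\tau)}\frac{\bar y_n(t)}{\bar y_n(\tau)},\qquad t\ge\tau\ge0.\tag{20}$$

*Step 2: a moment problem.* Write $y_n(T)=y_n^{\rm free}(T)+\int_0^Tg_n(\tau)u(\tau)\,d\tau$, where $g_n(\tau)$ is the response at time $T$ to a unit jump of $z$ at time $\tau$. At time $\tau+h_M+1$, the history of this response is bounded above and below by positive constants. Comparison and (19) give
$$g_n(\tau)\asymp\frac{\bar y_n(T)}{\bar y_n(\tau)}\quad(\tau\le T-h_M-1),\qquad|y_n^{\rm free}(T)|\le C\bar y_n(T)\|Y\|_{[0]}.$$

For $L\ge1$, let $t_0=N_0L+1+h_M$ and $T\ge t_0+h_M+1$. Define
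$$D_{nj}=\frac1{\bar y_n(T)}\int_{jL}^{jL+1}g_n\,d\tau\asymp\frac1{\bar y_n(jL)},\qquad1\le n,j\le N_0.$$
By (20), $D_{nk}D_{mj}\le Ce^{-\omega L}D_{nj}D_{mk}$ whenever $n<m$ and $j<k$, with $C$ independent of $L$. Fix $L$ such that this factor is at most $1/(2\,N_0!)$. Sorting each permutation in the expansion of the determinant gives $\det D\ge\frac12\prod_nD_{nn}$. Hence $\|D^{-1}\|\le C$.

Consequently $Y(T)=0$ can be achieved with $\|u\|_\infty\le C\|Y\|_{[0]}$, by a control that is constant on each $[jL,jL+1]$ and zero elsewhere. On $[0,t_0]$ we then have $|Y|+|\dot Y|\le C\|Y\|_{[0]}$.

*Step 3: decay.* Fix $n$, and let
$$\lambda_\pm=-\alpha\mu_n\pm\sqrt{(\alpha^2-1)\mu_n^2+\beta},\qquad z_\pm=\dot y_n-\lambda_\mp y_n .$$
Here $\lambda_+\ge0>\lambda_-$. On $[t_0,T]$ we have $\dot z_\pm=\lambda_\pm z_\pm+f$, with $f=\gamma\,(y_n(t-h(t))-y_n(t))$. Since $y_n(T)=0$, we also have $z_+(T)=z_-(T)$.

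Use the norm $\|x\|=\sup_{[t_0,T]}e^{\nu(t-t_0)}|x(t)|$, with $0<\nu\le\alpha\mu_1$. Integrating $z_-$ forward and $z_+$ backward gives
$$\|z_-\|\le|z_-(t_0)|+\frac{\|f\|}{|\lambda_-|-\nu},\qquad\|z_+\|\le\max\Big\{\|z_-\|,\frac{\|f\|}{\lambda_++\nu}\Big\}\le|z_-(t_0)|+\frac{\|f\|}{\lambda_++\nu}.$$
Since $(\lambda_+-\lambda_-)\dot y_n=\lambda_+z_++|\lambda_-|z_-$, we obtain
$$\|\dot y_n\|\le|z_-(t_0)|+\frac{2+O(\nu)}{\lambda_+-\lambda_-}\|f\|.$$
On the other hand, $\|f\|\le\gamma h_Me^{\nu h_M}\|\dot y_n\|+C\|Y\|_{[0]}$.

By (b), $\lambda_+-\lambda_->2\sqrt\beta\ge2\gamma h_M$. So the loop gain is less than one for small $\nu$, and $\|z_\pm\|\le C\|Y\|_{[0]}$. Thus $|Y|+|\dot Y|\le Ce^{-\nu t}\|Y\|_{[0]}$ on $[t_0,T]$, and (P) follows by taking $T$ large. $\square$

## VI. Input-to-state stability of the infinite-dimensional system

### A. The residual modes

**Lemma VI.1.** *Let $h_M>0$ be arbitrary, and let $X^{\rm res}$ be the part of $X$ carried by the modes $n>N_0$. For all small $\kappa>0$,*
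$$e^{\kappa t}\|X^{\rm res}(t)\|\le C\,\Omega(t),\qquad\Omega(t)=\|\Phi\|_\infty+\sup_{0\le\tau\le t}e^{\kappa\tau}\big(|u|+|d_b|+\|d_d\|\big)(\tau).$$

**Proof.** With $r$ as in (18), we have $p(\partial,\mu_n)+\beta_0=(\partial+r\mu_n)(\partial+\mu_n/r)$. The impulse response of this operator is
$$k_n(t)=\frac{e^{-\mu_nt/r}-e^{-r\mu_nt}}{(r-1/r)\mu_n}\ge0 .$$
For small $\kappa$ it satisfies
$$\int_0^\infty e^{\kappa t}k_n\,dt=\frac1{(r\mu_n-\kappa)(\mu_n/r-\kappa)},\qquad\int_0^\infty e^{\kappa t}|\dot k_n|\,dt\le\frac C{\mu_n}.$$
Since $\mu_{N_0+1}^2>\beta$, for small $\kappa$ the first integral times $\beta e^{\kappa h_M}$ is bounded by a number less than one, uniformly in $n>N_0$.

In the variation of constants formula for (3), the term $\beta_0y_n+\gamma y_n(t-h(t))$ can therefore be absorbed in the weighted supremum norm. Estimating $y_n$ first and then $\dot y_n$ gives
$$e^{\kappa t}\big(\mu_n|y_n(t)|+|\dot y_n(t)|\big)\le C\big(\mu_n|y_n(0)|+|\dot y_n(0)|\big)+C\,\Omega(t)/\mu_n,$$
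with $C$ independent of $n$. The claim follows from (2), because $\sum\mu_n^{-1}<\infty$. $\square$

### B. Proof of Theorem III.2

If $N_0=0$, take $u=0$ and apply Lemma VI.1. Otherwise (P) holds, by Lemma V.3 or Lemma V.4.

The trajectory $(Y,\dot Y)$ on $[0,T]$ depends continuously on the primitive of $u$ in the supremum norm, uniformly in $h$. After cutting off and mollifying, we may thus take $u\in H_0^2(0,T)$ in (P), with $\|u\|_{H^2}\le C\|Y\|_{[0]}$ and with $\eta$ replaced by $2\eta$.

Now let $u$ be the minimizer over $H_0^2(0,T)$ of
$$J(u)=\|Y\|_{H^1(T-h_M,T)}^2+|\dot Y(T)|^2+\varrho\|u\|_{H^2}^2,$$
where $Y$ solves (15). It is linear in the data and depends only on $h|_{[0,T]}$. We have $\|Y\|_{[T]}^2\le CJ(u)$, with $C$ depending only on $h_M$. Choosing first $\eta$ and then $\varrho>0$ small gives
$$\|Y\|_{[T]}\le\tfrac12\|Y\|_{[0]},\qquad\|u\|_{H^2}\le C\|Y\|_{[0]}.$$

We apply this law on every interval $[jT,(j+1)T]$. The resulting torque is of class $\mathcal C^1$. With $d=\|d_d\|+|d_b|$, linearity gives
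$$\|Y\|_{[(j+1)T]}\le\tfrac12\|Y\|_{[jT]}+C\sup_{[jT,(j+1)T]}d,$$
$$\|Y\|_{[t]}+|u(t)|\le C\Big(\|Y\|_{[jT]}+\sup_{[jT,t]}d\Big),\qquad jT\le t\le(j+1)T.$$
For $\kappa<(\log2)/T$, iteration gives (6) for $u$ and the first $N_0$ modes. Lemma VI.1, with $\kappa$ reduced if necessary, gives it for the others. $\square$

## VII. Examples

**Three modes suffice for a strong delayed term.** Fix $\alpha$, $\beta_0$ and a nonzero $\varphi\in\mathcal C_c^\infty(0,1)$. For $\{n,k,l\}=\{1,3,5\}$, set
$$v_n=\frac{2\alpha\dot\varphi-(\mu_k+\mu_l)\varphi}{(\mu_n-\mu_k)(\mu_n-\mu_l)}.$$
Then $\mathbf 1\cdot v=0$, $\mathbf 1\cdot Av=\varphi$ and $\mathbf 1\cdot A^2v=2\alpha\dot\varphi$, so $v$ is admissible. Its values span $V$, since $\varphi$ and $\dot\varphi$ are linearly independent. By compactness of the normalized seminorms, (13) holds for all large $\gamma$. Lemma IV.4 then gives an uncontrollable unstable mode that involves only $y_1,y_3,y_5$. The many modes of Lemma IV.2 serve to reach the order $\beta/\log\beta$.

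**The parameters of [1].** The example of [1] has $\alpha=1.5$ and $\beta_0=\gamma=50$. The LMI there gives $h_M=0.038$ with one torque and $h_M=0.239$ with two.

This beam lies below the threshold. The feedback $u_1=-50y_1$ removes $\beta_0$ from the first mode. Since $\mu_1^2=\pi^4>\gamma$ and $N_0=1$, the proof of Lemma VI.1 applies to that mode and then to all the others. Hence $h^\star=\infty$.

Along the same family $\beta_0=\gamma$, however, Corollary III.3 shows that for all large $\gamma$,
$$\sqrt{2/\gamma}\le h^\star\le H(1.5,\tfrac12)/\sqrt{2\gamma}.$$

## VIII. Conclusion

A restriction on the delay amplitude, such as the one in [1], cannot be removed in general, even if the delay is known for all time. For known delays, it becomes unavoidable when $\gamma$ reaches the order $\beta/\log\beta$, and it can be dropped below that order. For a fixed ratio $\gamma/\beta$ and large $\beta$, the critical amplitude is of order $\beta^{-1/2}$. We leave open the best constants, the growth of $H(\alpha,\theta)$ as $\theta\to0$, and whether a known delay with $\dot h<1$ can also destroy stabilizability.

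## Appendix A. Proof of Lemma IV.1

For $\lambda\in[-1,1]$, the function
$$b_\lambda(\zeta)=\frac{\sin(\pi(\zeta-\lambda)/8)}{\cos(\pi(\zeta+\lambda)/8)}$$
maps $\Sigma$ conformally onto the unit disc and vanishes at $\lambda$. For $\zeta=x+i\omega$,
$$1-|b_\lambda(\zeta)|^2=\frac{\cos(\pi x/4)\cos(\pi\lambda/4)}{\cos^2(\pi(x+\lambda)/8)+\sinh^2(\pi\omega/8)}.\tag{21}$$
At $x=0$ this is at least $\frac12e^{-|\omega|}$. Hence $|b_\lambda(i\omega)|\le\exp(-\frac14e^{-|\omega|})$. By the Schwarz lemma, $|F|\le\|F\|_\infty\prod|b_\lambda|$, where the product runs over the $N$ zeros. $\square$

## Appendix B. Proof of Lemma V.1

We combine a resolvent bound through a Blaschke product (compare [15]) with Newman's contour kernel [16]. By scaling, assume $\varepsilon=1$. Then $\Lambda_n\in[-1,1]$, and the Laplace transform gives
$$\|(s-\Lambda)^{-1}\|\le\frac1{|\operatorname{Re}s|-1}\qquad\text{for }|\operatorname{Re}s|>1.$$

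Let $B=\prod_nb_{\Lambda_n}$. The function $B(s)(s-\Lambda)^{-1}$ is holomorphic on $\overline\Sigma$, tends to zero at infinity, and has norm at most one on the boundary. So its norm is at most one in $\Sigma$. By (21),
$$|B(s)|^2\ge1-N/\sinh^2(\pi\operatorname{Im}s/8).$$

For $\varrho=C\log(2N)$, with a large absolute $C$, we therefore have $\|(s-\Lambda)^{-1}\|\le2$ on $\Sigma\cap\{|s|=\varrho\}$. It follows that $|\operatorname{Re}s|\,\|(s-\Lambda)^{-1}\|\le4$ on the whole circle. On that circle $s+\varrho^2/s=2\operatorname{Re}s$, and
$$\Lambda=\frac1{2\pi i}\oint_{|s|=\varrho}\Big(s+\frac{\varrho^2}s\Big)(s-\Lambda)^{-1}ds .$$
Hence $\|\Lambda\|\le8\varrho$. $\square$
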